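# THE NUMBER OF TERMS IN A FUNCTIONAL EQUATION WITH POLYNOMIAL SOLUTIONS, AND APPLICATION TO NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després and Ancellin showed that every real polynomial $H$ of degree $n\ge2$ solves on $[0,1]$ a contractive equation $H=e_0+\sum_{i=1}^r\beta_iH\circ e_i$ with continuous piecewise linear data. They use $r=m(n-1)$ terms, where the number $m$ of subintervals must be large enough. We prove that $n$ terms always suffice, that $n-1$ suffice if $H''$ has no zero in $[0,1]$, and that $(1+x)^n$ needs $n-1$. Moreover the degree of a polynomial solution is bounded in terms of $r$ alone, whatever the mesh. In $d$ variables, $C_dn^2$ terms suffice. We deduce upper and lower bounds on the size of the Neural Networks given by the fixed point iterations.

## 1. Introduction

The approximation of smooth functions by ReLU networks in [10] starts from an identity of Takagi type [5], which expresses $x-x^2$ through one rescaled copy of itself. Després and Ancellin [3] extended the identity to all univariate polynomials by allowing $r$ copies, and a training algorithm was built on their equation in [2]. The fixed point iterations produce a network whose width is multiplied by $r$ at each layer. For degree $n$ and $m$ subintervals, the construction of [3] has $r=m(n-1)$. That paper closes by proposing a larger class of piecewise linear maps, and by asking about several variables.

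Known obstructions concern a single copy. Huang and Zhang [8] prove that a $C^3$ solution of $H=\alpha\varphi+\beta H\circ\varphi$, with $\varphi$ piecewise linear and $|\beta|<1$, is at most quadratic. A related result for the hat function is in [6].

We determine how far $r$ can be reduced with the larger class of maps. There are three conclusions: a) the worst case in degree $n$ is $n-1$ or $n$, and it is exactly $n-1$ among polynomials whose second derivative does not vanish on the interval; b) every fixed $r$, and not only $r=1$, bounds the degree; c) in each dimension $d$ the number of terms is at most quadratic in $n$, although the number of coefficients is of order $n^d$. The univariate constructions use fast oscillations, in the spirit of Nash's corrugations and of convex integration [9, 4]. The bound on the degree uses Hilbert's basis theorem, in the manner familiar from the Bautin ideal [1].

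## 2. A contractive functional equation with few terms

Let $I=[0,1]$, let $\|\cdot\|$ be the maximum norm on $I$, and let $P^n$ be the space of real polynomials of degree at most $n$. *Piecewise linear* always means continuous with finitely many affine pieces.

For $h=1/m$ and $x_j=jh$, we keep three notations of [3]. The space $V_h$ consists of the piecewise linear functions with nodes $x_j$. The set $F_h$ consists of the $u\in V_h$ with $u(I)\subset I$. The set $E_h$ consists of the $u\in F_h$ which vary on exactly one subinterval.

**Problem 1.** *Given $H$, find piecewise linear maps $e_0:I\to\mathbb R$ and $e_1,\dots,e_r:I\to I$, and real weights $\beta_i$, such that*

$$H=e_0+\sum_{i=1}^r\beta_i\,H\circ e_i,\qquad K:=\sum_{i=1}^r|\beta_i|<1. \tag{2.1}$$

*The least possible $r$ is denoted by $r(H)$.*

For $H(x)=x-x^2$ the hat function gives $r(H)=1$. The maps of [3] belong to $E_h$. With that choice a non affine polynomial needs a separate term on each subinterval, so $r\ge m$. This can be much larger than the degree. Indeed the Chebyshev polynomial of degree $n\ge2$ of $I$ equioscillates at three points of $[0,\sin^2(\pi/n)]$. Since $\|H-e_0\|<\|H\|$, the function $e_0$ is not affine there, and so $m>n^2/\pi^2$.

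The main results follow.

**Theorem 2.1.** *Let $H$ have degree $n\ge2$.*

a) *One has $r(H)\le n$. More precisely, for all large $m$, Problem 1 has a solution with $r=n$, $e_0\in V_h$, $e_i\in F_h$ and $K\le C(H)h^2$.*

b) *If $H''$ has no zero in $I$, then $r(H)\le n-1$. The constant $K$ can be made arbitrarily small, on a mesh which need not be uniform.*

c) *If $H(x)=(x+a)^n$ with $a\ge0$, then $r(H)\ge n-1$. In particular $r(H)=n-1$ for $a>0$.*

**Theorem 2.2.** a) *For each $r$ there is an integer $N(r)$ such that every polynomial with $r(H)\le r$ has degree at most $N(r)$.*

b) *Almost every $H\in P^n$ satisfies $r(H)\ge(n-1)/5$.*

Problem 1 makes sense on $I^d$, with piecewise linear maps $e_0:I^d\to\mathbb R$ and $e_i:I^d\to I^d$.

**Theorem 2.3.** *There is a constant $C_d$ such that every polynomial of degree $n\ge2$ in $d$ variables solves (2.1) on $I^d$ with $r\le C_dn^2$, and with $r\le C_dn$ if it is homogeneous. The data can be taken as linear finite element functions on a uniform mesh of any small step $h=1/m$, with $K\le C(H)h^2$.*

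The order $n$ is optimal for homogeneous polynomials: restrict $x_1^n$ to the first axis and apply Theorem 2.1 c).

### 2.1. A construction with $n$ terms

The idea is to find a combination of $n$ rescaled copies of $H$ which is affine. Its perturbations give all small polynomials of degree at most $n$, modulo affine functions. We run through it forwards and backwards on alternate subintervals, and the displacements of the end points nearly cancel.

*Proof of Theorem 2.1 a).* Choose $c\in(0,1)$ with $H^{(k)}(c)\ne0$ for $2\le k\le n$. Put $b_i=(-1)^i\binom{n-1}{i-1}i^{-2}$ for $1\le i\le n$. A finite difference of order $n-1$ annihilates $P^{n-2}$, so

$$\sum_{i=1}^n b_i\,i^k=0,\qquad 2\le k\le n. \tag{2.2}$$

For a small $\tau>0$, set $a^0=(c,\dots,c)$ and $a^1=(c+\tau i)_{1\le i\le n}$. Consider vectors $a$ near $a^0$ and $a'$ near $a^1$, with their first coordinates frozen. Let $\Psi(a,a')\in P^n/P^1$ be the class of

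$$t\longmapsto\sum_i b_iH\big((1-t)a_i+ta_i'\big).$$

By (2.2) and Taylor's formula, $\Psi(a^0,a^1)=0$.

Use the derivatives of orders $2,\dots,n$ at $t=0$ as coordinates on $P^n/P^1$. Then $\partial_{a'}\Psi(a^0,a^1)$ has the entries
$$kb_i(\tau i)^{k-1}H^{(k)}(c),\qquad 2\le k,i\le n.$$
Up to nonzero row and column factors, this is an invertible Vandermonde matrix. With the derivatives at $t=1$ as coordinates, $\partial_a\Psi(a^0,a^1)$ has the entries $-kb_i(\tau i)^{k-1}H^{(k)}(c+\tau i)$. Dividing row $k$ by $\tau^{k-1}$ shows that this matrix is also invertible for small $\tau$. We fix such a $\tau$, with $c+n\tau<1$.

The implicit function theorem gives smooth maps $f$ and $g$ such that, for $(a,a',\theta)$ near $(a^0,a^1,0)$,

$$\Psi(a,a')=\theta\iff a'=f(a,\theta)\iff a=g(a',\theta).$$

In particular $g(f(a,\theta),\theta)=a$. Hence there is $\delta>0$ such that

$$|g(f(a,\theta),\theta')-a|\le C|\theta-\theta'|\qquad\text{if } |a-a^0|,|\theta|,|\theta'|\le\delta, \tag{2.3}$$

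and all the points involved lie in $(0,1)^n$.

Take $\beta_i=Bh^2b_i$, where $B$ is a large constant. For $0\le j<m$, let $\theta_j$ be the class of $H(x_j+ht)/(Bh^2)$ if $j$ is even, and of $H(x_{j+1}-ht)/(Bh^2)$ if $j$ is odd. In both cases $\theta_j=H''(x_j)t^2/(2B)+O(h/B)$. Therefore

$$|\theta_j|\le C/B,\qquad|\theta_{j+1}-\theta_j|\le Ch/B.$$

Start from $y^0=a^0$. Define $y^{j+1}=f(y^j,\theta_j)$ for even $j$, and $y^{j+1}=g(y^j,\theta_j)$ for odd $j$. By (2.3), each pair of steps moves the point of even index by at most $Ch/B$. The total displacement is at most $C/B$. So a choice of $B$ independent of $m$ makes the whole sequence well defined.

Let $e_i\in F_h$ have the nodal values $y_i^j$. By the definition of $\theta_j$, the continuous function $e_0=H-\sum\beta_iH\circ e_i$ is affine on every subinterval. Finally $K=Bh^2\sum|b_i|$. □

### 2.2. A construction with $n-1$ terms, and its optimality

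Given $s$ weights $\beta_i$, positions $y_i$ and slopes $\lambda_i$, define the residuals

$$R_j(x,y,\lambda)=H^{(j)}(x)-\sum_{i=1}^s\beta_i\lambda_i^jH^{(j)}(y_i).$$

A *regular path with $s$ terms* consists of $s$ weights and a continuous, piecewise $C^1$ map $y:I\to(0,1)^s$ with the following property. On every closed piece, with $\lambda=y'(x)$, one has $R_2=\dots=R_{s+1}=0$, and the square matrix $\partial(R_2,\dots,R_{s+1})/\partial\lambda$ is invertible.

The path is *signed* if the next residual $R_{s+2}$ is nonzero, with one and the same sign on all the closed pieces.

**Lemma 2.1.** *A regular path with $n-1$ terms is piecewise linear, and so is $H-\sum\beta_iH\circ y_i$.*

*Proof.* Near an interior point $x_*$ of a piece, the implicit function theorem puts the equations in the form $y'=F(x,y)$, with $F$ smooth. Let $\bar y$ be the tangent line of $y$ at $x_*$. The polynomial $H-\sum\beta_iH\circ\bar y_i$ has vanishing derivatives of orders $2,\dots,n$ at $x_*$, so it is affine. Thus $R_2,\dots,R_n$ vanish all along $\bar y$, and $\bar y$ solves the same differential equation near $x_*$. By uniqueness $y=\bar y$ there. □

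The next lemma adds terms which move much faster than the previous ones. They solve the next equations and hardly affect those already solved.

**Lemma 2.2.** *Let $k$ be even, $2\le k\le n$, and assume there is a signed regular path with $k-2$ terms. If $k=n$, there is a regular path with $n-1$ terms. If $k<n$, there is a regular path with $k$ terms, which is signed when $k+2\le n$. In both cases the old weights are kept and the new ones are arbitrarily small.*

*Proof.* Denote the given path by $y$ and its residual functions by $R_j$. Assume first $k<n$. Write $A_j=H^{(j)}$ and

$$D_j=A_{j+1}-\frac{j}{k+1}\,\frac{A_jA_{k+2}}{A_{k+1}}.$$

Then $D_{k+1}=0$. For $j\le n$, the quotient $zD_j(z)/A_j(z)$ tends to $n(k+1-j)/(k+1)$ as $z\to\infty$. So we can choose a compact interval $J\subset(0,1)$, of positive length, on which $A_{k+1}$ and $D_k$ have no zero, nor has $D_{k+2}$ if $k+2\le n$.

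*The new terms.* Let $\eta>0$ be small and $\kappa=\pm1$. We add two terms, with weights $-\kappa\eta^{2k-3}$ and $\kappa\eta^{2k-3}$, at the positions

$$z\quad\text{and}\quad z+\eta^3\omega,\qquad\text{where }\ \omega=e^u|A_{k+1}(z)|^{-1/(k+1)}.$$

Here $z(x)\in J$ and $u(x)\in\mathbb R$ are unknown. Write $z'=\nu/\eta^2$ and $u'=\mu$. The two new slopes are related to $(\nu,\mu)$ by an invertible linear map, and

$$\eta^2\omega'=\omega\Big(\eta^2\mu-\frac{\nu A_{k+2}(z)}{(k+1)A_{k+1}(z)}\Big).$$

The pair subtracts from the $j$-th residual the quantity

$$\begin{aligned}&\kappa\eta^{2(k-j)-3}\Big[(\nu+\eta^5\omega')^jA_j(z+\eta^3\omega)-\nu^jA_j(z)\Big]\\&\qquad=\kappa\eta^{2(k-j)}\omega\Big[\nu^jD_j(z)+j\eta^2\mu\nu^{j-1}A_j(z)+\eta^3W_j\Big],\end{aligned}\tag{2.4}$$

where $W_j$ is a smooth function of $(z,u,\nu,\mu,\eta)$.

*The limit system.* Since $D_{k+1}=0$, the new equations of orders $2,\dots,k+1$ extend smoothly to $\eta=0$. There they read

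$$R_2=\dots=R_{k-1}=0,\qquad \kappa\omega\nu^kD_k=R_k,\qquad \kappa(k+1)\omega\mu\nu^kA_{k+1}=R_{k+1}.$$

The old path is signed, so we can fix $\kappa$ with $R_k/(\kappa D_k)>0$ along it, for all $z\in J$. As $k$ is even, we obtain the two solutions

$$\lambda=y'(x),\qquad\nu=\pm\Big(\frac{R_k}{\kappa\omega D_k}\Big)^{1/k},\qquad\mu=\frac{R_{k+1}D_k}{(k+1)R_kA_{k+1}}.$$

At both, the Jacobian with respect to $(\lambda,\nu,\mu)$ is block triangular and invertible. The essential point is that $|\mu|\le M$, with $M$ independent of $u$.

*The new path.* On each closed piece of the old path, apply the implicit function theorem over the compact set $z\in J$, $|u|\le M+2$. For small $\eta$, and for old positions $\tilde y$ near $y(x)$, it gives two smooth solutions $(\lambda^\pm,\nu^\pm,\mu^\pm)$ with

$$|\lambda^\pm-y'(x)|\le C\big(|\tilde y-y(x)|+\eta\big),\qquad C^{-1}\le\pm\nu^\pm\le C,\qquad|\mu^\pm|\le M+1.$$

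Integrate the system $\tilde y'=\lambda^\pm$, $z'=\nu^\pm/\eta^2$, $u'=\mu^\pm$, starting from $(y(0),\min J,0)$ with the sign $+$. Change the sign whenever $z$ reaches an end of $J$.

Gronwall's inequality gives $\tilde y-y=O(\eta)$, and one has $|u|\le M+1$. So for small $\eta$ the solution exists on all of $I$, and all positions stay in $(0,1)$. There are finitely many changes of sign, because a crossing of $J$ takes a time at least $|J|\eta^2/C$. This is a regular path with $k$ terms.

If $k+2\le n$, then by (2.4) its residual of order $k+2$ is
$$-\kappa\eta^{-4}\omega\big(\nu^{k+2}D_{k+2}(z)+O(\eta)\big).$$
This has a constant sign, so the path is signed.

If $k=n$, add a single term with position $z$, weight $\kappa\eta^n$ and slope $\nu/\eta$. The limit system is $R_2=\dots=R_{n-1}=0$ and $\kappa\nu^nH^{(n)}=R_n$. For the right $\kappa$ it again has two nondegenerate solutions, with opposite values of $\nu$. The last step applies with any compact interval $J\subset(0,1)$ of positive length, and without the variable $u$. □

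*Proof of Theorem 2.1 b).* The hypothesis says that the path with no terms is signed. Apply Lemma 2.2 successively for all even $k\le n$. For either parity of $n$ this gives $n-1$ terms with arbitrarily small weights. Lemma 2.1 ends the proof. □

*Proof of Theorem 2.1 c).* The case $n=2$ is clear. Let $n\ge3$ and suppose $r\le n-2$. Take an interval $[1-\delta,1]$ on which all the $e_i$ are affine. For those with $i\ge1$ which are not constant there, write $e_i(x)+a=\lambda_i(x+a_i)$. Two differentiations of (2.1) give

$$(x+a)^{n-2}=\sum_i\beta_i\lambda_i^n(x+a_i)^{n-2}.$$

At most $n-1$ distinct shifts occur. The corresponding powers are linearly independent, by Vandermonde's determinant. Hence $1=\sum_{a_i=a}\beta_i\lambda_i^n$. For these indices $\lambda_i=(e_i(1)+a)/(1+a)$ lies in $[0,1]$. So $K\ge1$, a contradiction. □

### 2.3. The number of terms bounds the degree

Let $H$ of degree $n\ge2$ satisfy (2.1). To each interval of a common subdivision for $e_0,\dots,e_r$, on which $e_i(x)=\lambda_ix+c_i$, attach the operator

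$$L:P^n\to P^n,\qquad LQ(x)=Q(x)-\sum_{i\ge1,\ \lambda_i\ne0}\beta_iQ(\lambda_ix+c_i). \tag{2.5}$$

Each of these operators maps $H$ into $P^1$. The next lemma removes the dependence on the number of intervals.

**Lemma 2.3.** *An operator of the form (2.5) with $\sum|\beta_i|<1$ has a kernel of dimension at most $2r$. Among the operators attached to (2.1), one can choose $2r+1$, repetitions allowed, whose kernels have intersection $\{0\}$.*

*Proof.* In the monomial basis $L$ is triangular, with diagonal entries $1-\sum\beta_i\lambda_i^k$. For $k$ of a given parity, this is a real exponential sum in $k$ with at most $r+1$ distinct positive bases. The coefficient of the base $1$ is at least $1-K>0$. By Rolle's theorem such a sum has at most $r$ zeros. So at most $2r$ diagonal entries vanish, which proves the first claim.

A polynomial $Q$ in all the kernels satisfies $\|Q\|\le K\|Q\|$, so $Q=0$. Start from one kernel. As long as the intersection is not $\{0\}$, some further operator lowers its dimension. This stops after at most $2r$ steps. □

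*Proof of Theorem 2.2.* a) We first put the operators in a form which does not involve $n$. Identify $P^n$ with $\mathbb R[\xi]/(\xi^{n+1})$, by sending $x^{n-l}/(n-l)!$ to $\xi^l$. Translation by $s$ becomes multiplication by $e^{s\xi}$. Hence (2.5) becomes

$$\Phi(\xi)\longmapsto\Phi(\xi)-\sum_{i=1}^rw_i\,e^{s_i\xi}\,\Phi(\mu_i\xi), \tag{2.6}$$

with $w_i=\beta_i\lambda_i^n$, $s_i=c_i/\lambda_i$ and $\mu_i=1/\lambda_i$. For an omitted term we take $w_i=s_i=\mu_i=0$.

Formula (2.6) acts on $\mathbb R[\xi]/(\xi^M)$ for every $M\ge1$, by a matrix whose entries are polynomials in $(w,s,\mu)$. A list of $2r+1$ such operators is described by a point $p\in\mathbb R^{3r(2r+1)}$. Define

$$\begin{aligned}X_M&=\{p:\text{ the operators have a common null vector modulo }\xi^M\text{ with }\Phi(0)=1\},\\ Y_M&=\{p:\text{ the operators have a common nonzero null vector modulo }\xi^M\}.\end{aligned}$$

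Truncation gives $X_{M+1}\subset X_M$. The set $Y_M$ contains $X_M$ and is algebraic, since it is defined by the vanishing of minors. So it contains the Zariski closure $\overline{X_M}$. By Hilbert's basis theorem, the decreasing sequence $\overline{X_M}$ is constant from some index $N=N(r)\ge1$ on.

Now let $p$ describe the operators of Lemma 2.3. Then $p\notin Y_{n+1}$. On the other hand $P^1$ corresponds to the multiples of $\xi^{n-1}$, and a multiple of $H$ corresponds to a series with $\Phi(0)=1$. Thus $p\in X_{n-1}$. If $n>N$, we obtain

$$p\in\overline{X_{n-1}}=\overline{X_{n+1}}\subset Y_{n+1},$$

a contradiction.

b) The operators (2.5) with $K<1$ depend on $3r$ real parameters. For each of them, the space $\{H\in P^n:LH\in P^1\}$ has dimension at most $2r+2$, by Lemma 2.3. So the polynomials with $r(H)\le r$ lie in a semialgebraic set of dimension at most $5r+2$. It has measure zero in $P^n$ when $r<(n-1)/5$. □

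### 2.4. Several variables

Cut $I^d$ into cubes of side $h=1/m$, and each cube into $d!$ simplices by the standard conforming triangulation. Let $\varphi_v$ be the hat function of the vertex $v$. A *face* $S$ is a nonempty set of vertices of one simplex. To it we attach independent variables $u=(u_v)_{v\in S}$, and we write $|u|=\sum u_v$.

A *local term with center* $c\in I^d$ is a polynomial

$$H\Big(c+\sum_{v\in S}u_v(a_v-c)\Big),\qquad a_v\in I^d.$$

Setting some variables to zero gives another local term with the same center.

Constants can be absorbed in $e_0$, so we assume $H=G_1+\dots+G_n$, with $G_k$ homogeneous of degree $k$. Put

$$P_S(u)=H\Big(\sum_{v\in S}u_vv\Big)-\sum_{k=1}^n|u|^{k-1}\sum_{v\in S}u_vG_k(v).$$

**Lemma 2.4.** *The polynomial $P_S$ is a linear combination of at most $(d+2)n(n+1)$ local terms, and of at most $(d+2)(n+1)$ if $H$ is homogeneous. The weights are $O(h^2)$. The weights and the centers depend on $S$ only through its cardinality.*

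*Proof.* Take a cube of the grid containing $S$, and choose a corner $b$ of it as follows. In each coordinate take the left end point if it is at most $1/2$, and the right one otherwise. Then

$$F(t)=H\Big(\sum_vu_v\big(b+t(v-b)\big)\Big)$$

is a local term with center $0$ for $0\le t\le m/2$. It has degree at most $n$ in $t$. By Lagrange interpolation, its coefficient of $t^k$ is $h^k$ times a fixed combination of the values $F(im/(2n))$, $0\le i\le n$. So $F(1)-F(0)-F'(0)$ is a combination of these $n+1$ local terms, with weights $O(h^2)$ independent of $S$.

What remains of $P_S$ is $\sum_vu_vq_v(|u|)$, where

$$q_v(\tau)=\sum_{k=1}^n\tau^{k-1}\big(G_k(b)+\nabla G_k(b)\cdot(v-b)-G_k(v)\big)$$

has coefficients $O(h^2)$. Each summand depends on the two quantities $\sigma=u_v$ and $\tau=|u|$ only.

Choose $a$ with $G_n(a)\ne0$. Then choose an interior point $c$ such that $g(s)=H(c+sa)$ satisfies $g^{(k)}(0)\ne0$ for $1\le k\le n$.

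When $\ell$ ranges over the small linear forms in $(\sigma,\tau)$, the polynomials $g'(\ell)$ span all polynomials of degree at most $n-1$ in two variables. Indeed, rescaling $\ell$ separates the powers $\ell^k$, and these span the forms of degree $k$. Choose a basis $g'(\ell_j)$, $1\le j\le n(n+1)/2$. The map

$$(\delta_j)\longmapsto\sum_j\big(g(\ell_j+\delta_j)-g(\ell_j)\big)$$

sends lists of linear forms to polynomials of degree at most $n$ without constant term. Its differential at $0$ is $(\delta_j)\mapsto\sum g'(\ell_j)\delta_j$, which is onto. So for a large constant $B$, the polynomial $\sigma q_v(\tau)/(Bh^2)$ is the image of small forms $\delta_j$. This expresses $u_vq_v(|u|)$ by $n(n+1)$ local terms with center $c$ and weights $\pm Bh^2$.

If $H$ is homogeneous, write $q_v(\tau)=Bh^2\theta g'(0)\tau^{n-1}$ with $|\theta|\le1$. Then $u_vq_v(|u|)/(Bh^2)$ is the derivative at $t=0$ of $H(|u|c+t\theta u_va)$. It is therefore a fixed combination of the values at $n+1$ fixed small numbers $t$. These values are local terms with center $0$. □

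*Proof of Theorem 2.3.* For $T\subset S$, one obtains $P_T$ from $P_S$ by setting the other variables to zero. With $P_\emptyset=0$, define

$$Q_S=\sum_{T\subset S}(-1)^{|S\setminus T|}P_T.$$

This polynomial vanishes as soon as one of its variables does. Substitute $u_v=\varphi_v(x)$. On a simplex with vertex set $\Sigma$, only the faces $S\subset\Sigma$ contribute to $\sum_SQ_S$. By inclusion and exclusion, their sum is $P_\Sigma$. Since $\sum\varphi_v=1$ and $\sum\varphi_v(x)v=x$, we get on all of $I^d$

$$H-\sum_vH(v)\varphi_v=\sum_SQ_S.$$

By Lemma 2.4, each $Q_S$ is a combination of local terms, whose number is at most $2^{d+1}$ times the number in that lemma. After substitution, a local term with center $c$ is $H\circ e^S$. The map $e^S$ is piecewise linear and has values in $I^d$ by convexity. It equals $c$ outside $U_S=\bigcup_{v\in S}\operatorname{supp}\varphi_v$.

Each $U_S$ meets a number of other such sets which is bounded in terms of $d$. We can therefore color the faces, with a number of colors depending only on $d$, so that faces of one color have the same cardinality and disjoint sets $U_S$. Within one color, corresponding terms share their weight and their center, and

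$$\sum_S\big(H\circ e^S-H(c)\big)=H\circ e-H(c),\qquad e=c+\sum_S(e^S-c):I^d\to I^d.$$

So they merge into a single term of (2.1), the constants going into $e_0$. The bounds on $r$ and $K$ follow. □

## 3. Application to Neural Networks

We return to one variable. The iterations studied in [3] are

$$H_0=0,\qquad H_{k+1}=e_0+\sum_{i=1}^r\beta_iH_k\circ e_i,$$

and they satisfy $\|H-H_k\|\le K^k\|H\|$.

### 3.1. The tree implementation

Suppose that $e_0,\dots,e_r$ are affine on $m$ common subintervals, not necessarily equal. A single block of $m$ ReLU neurons then computes all of them. The function $H_k$ is obtained from a tree of such blocks, with

$$\mathcal N=m(1+r+\dots+r^{k-1})$$

neurons, whose outputs $e_0$ are added with the appropriate weights. Let $\mathcal N(\varepsilon)$ be the least value of $\mathcal N$ over all solutions of Problem 1 and all $k\ge1$ with $\|H-H_k\|\le\varepsilon$.

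### 3.2. Accuracy and size

**Proposition 3.1.** *Let $H$ have degree $n\ge3$. Then $r(H)\ge2$. For small $\varepsilon$ and $\Lambda=\log(1/\varepsilon)$, one has*

$$\sqrt{2\Lambda\log r(H)}-C\le\log\mathcal N(\varepsilon)\le\sqrt{2\Lambda\log n}+C.$$

*If $e_0\in V_h$ and $e_1,\dots,e_r\in E_h$, then the accuracy $\varepsilon$ requires $\mathcal N\ge c\,\varepsilon^{-1/2}$. The positive constants $c$ and $C$ depend only on $H$.*

*Proof.* The first claim is the polynomial analogue of the result of [8], with $e_0$ free. Suppose $r=1$. On each piece $H''(x)=\beta\lambda^2H''(\lambda x+c_1)$, so $\beta\lambda^n=1$ and $|\lambda|>1$. The finite nonempty set of complex roots of $H''$ is invariant under $x\mapsto\lambda x+c_1$. It therefore reduces to the real fixed point $s$, which is thus the same on all pieces. Hence $|e_1(x)-s|>|x-s|$ for all $x\ne s$. This is impossible at an end of $I$ farthest from $s$.

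For the upper bound, use Theorem 2.1 a) with $k=\lceil\sqrt{\Lambda/(2\log n)}\rceil$ and $m=\lceil Ce^{\Lambda/(2k)}\rceil$. For $C$ large, $K^k\|H\|\le\varepsilon$. Moreover $\mathcal N\le mn^k$.

For the lower bound, let $p_k$ be the number of affine pieces of $H_k$. Then $p_1\le m$ and $p_{k+1}\le mrp_k$, so $p_k\le m^kr^{k-1}$. Since $|H''|$ is bounded below on some interval, the accuracy $\varepsilon$ requires $p_k\ge c\,\varepsilon^{-1/2}$.

If $k\le2$, then $p_k\le\mathcal N^2$, which gives more than the claim. If $k\ge3$, then

$$\log\mathcal N\ge\log m+(k-1)\log r\ge\frac{\Lambda-C}{2k}+(k-2)\log r(H),$$

and the inequality of arithmetic and geometric means gives the claim.

Finally, a map in $E_h$ varies on one subinterval only. In that case $p_{k+1}\le m+rp_k$, so $p_k\le\mathcal N$. □

With $E_h$, the tree therefore has no better rate than linear interpolation. With $F_h$ its size grows more slowly than any power of $1/\varepsilon$, and for $n\ge3$ no choice of piecewise linear data makes it polylogarithmic. These statements concern the tree only. Other ReLU architectures approximate a fixed polynomial with size $O(\log(1/\varepsilon))$ [10], even with shared weights [7].

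## 4. Last remarks

Firstly, Theorem 2.1 a) confirms, for small $h$, the conjecture of [3] that $F_h$ gives a better contraction constant than $E_h$. On a fixed proportion of the subintervals, $H$ is at distance at least $ch^2$ from the affine functions. The terms which vary on such a subinterval have total weight at least $ch^2/\|H\|$. So $K\ge c'h$ with $E_h$, while the order $h^2$ obtained with $F_h$ is optimal.

Secondly, a gap of one term remains when $H''$ vanishes somewhere in $I$. We have not decided whether $n-1$ terms suffice for all such polynomials.

Thirdly, the proof of Theorem 2.2 gives no explicit upper bound for $N(r)$. Theorem 2.1 b) shows that $N(r)\ge r+1$. It would be interesting to know whether $N(r)$ can be taken linear in $r$.

Last, for non homogeneous polynomials in a fixed dimension $d\ge2$, our results only place the worst case between $n-1$ and $C_dn^2$.
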